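\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{proof}[1][Proof]
  {\par\noindent{\bf #1.}\ }{\hfill$\square$\par\medskip}

\title{Online minimum search for a Brownian bridge:\\ a proof by cyclic shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Wu and Starr that a bisection search
locates the arg-min of a Brownian bridge with high probability. It rests on
cyclic symmetry, the reflection principle, and the inequality
$(x+y)^2\geq x^2+y^2$ for $x,y\geq 0$. It also improves their bound on the
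probability of failure from $O(Nd^{1/2}2^{-d/2})$ to $O(N2^{-d/2})$.
\end{abstract}

\section{Introduction and main result}

Suppose that we want to know where a function is smallest, and that we are
charged for every value we look at. A cheap strategy is to sample on a grid,
keep only the half of the domain around the best sample, and repeat with a finer
grid. The risk is that the true minimum lies in a part that was thrown away.

Wu and Starr \cite{WuStarr} proved that this risk is small when the function is
a Brownian bridge. Here we reach that conclusion by estimating one Gaussian
integral.

\subsection{The bisection search}

Let $B$ be a standard Brownian bridge on $[0,1]$, regarded as a function on the
circle $\T=\R/\Z$, and let $u$ be its arg-min. Write $\dist$ for the distance on
$\T$. Given an integer $d\geq 3$, define the nested grids
$$
\Gamma_n\, =\, (2^{-d-n}\Z)/\Z\, ,\qquad n=0,1,2,\dots
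$$
Almost surely $B$ takes distinct values at distinct grid points, so all the
arg-mins below are well defined.

\medskip
\noindent\underline{\bf Pseudo-code: The Wu--Starr search}\\
\underline{\sc Inputs:}\quad Integers $d\geq 3$ and $N\geq 1$.\\
\underline{\sc Outputs:}\quad Points $U_0,\dots,U_N\in\T$ and $\mathsf{Certificate}$.\\
\underline{\sc Initial step:}\quad Set $\mathsf{Certificate}$ to green-$\checkmark$,
and take $U_0$ to be the arg-min of $B$ on $\Gamma_0$.\\
\underline{\sc For loop:}\quad For $n=1,\dots,N$:\\
\indent Take $U_n$ to be the arg-min of $B$ on the window
$$
\{t\in\Gamma_n\, :\, \dist(t,U_{n-1})\leq 2^{-n-1}\}\, .
$$
\indent If $\dist(U_n,U_{n-1})>2^{-n-3}$, set $\mathsf{Certificate}$ to red-X and
{\bf abort}.
\medskip

The search can be run online. At step $n$ the values at the points of
$\Gamma_{n-1}$ in the window are already known. By the Markov property, the
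values at the midpoints may be drawn independently, each one normal with variance
$2^{-d-n-1}$ and centered at the average of its two neighbors.

This is the basic algorithm of \cite{WuStarr} with its rescalings
undone.\footnote{We read the pseudo-code of \cite{WuStarr} as sampling a Brownian
bridge, as its theorem intends. Thus its initialization should pass the number of
intervals $2^{r-1}$, rather than $r$, to the fill-in routine. Its fill-in noise
is $\sqrt2$ times the standard one, which multiplies the whole path by $\sqrt2$
and moves no arg-min. Its loop is printed as ending at $N-1$, although $t_N^*$ is
used. Theorem \ref{thm:main} gives accuracy $2^{-N}$ for $U_{N-1}$ as well as for
$U_N$.} The array stored there at step $n$ is
$$
B^{(n)}(s)\, =\, 2^{n/2}\Big(B\big(U_{n-1}+2^{-n}(s-\tfrac12)\big)-B(U_{n-1})\Big)\, ,
\qquad s\in\{0,2^{-d},\dots,1\}\, .
$$
Its arg-min $t_n^*$ satisfies $U_n=U_{n-1}+2^{-n}(t_n^*-\frac12)$ modulo $1$, and
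the condition for aborting reads $|t_n^*-\frac12|>\frac18$.

\begin{theorem}\label{thm:main}
Let $d\geq 3$ and $N\geq 1$. With probability at least $1-46(N+1)2^{-d/2}$, the
search does not abort and
$$
\dist(u,U_n)\, \leq\, 2^{-n-4}\qquad\text{for all } n\in\{0,\dots,N\}\, .
$$
In particular, $\PP(\mathsf{Certificate}=\text{red-X})$ and
$\PP(\dist(u,U_N)>2^{-N})$ are both $O(N2^{-d/2})$, even if an aborted run is
counted as an error in the second probability.
\end{theorem}

This implies Theorem 1.1 of \cite{WuStarr}, where the bound is
$O(Nd^{1/2}2^{-d/2})$. The search takes $O(N2^d)$ operations. For accuracy
$\delta=2^{-N}$ and failure probability $p_0$, it suffices to take $2^d$ of order
$N^2/p_0^2$. The run-time is then $O(|\ln\delta|^3p_0^{-2})$.

The proof in \cite{WuStarr} views the path from its true minimum. It uses
theorems of Vervaat, Williams and Pitman to pass to a Bessel(3) process and
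estimate it, and then runs an induction involving a second certificate. From that
proof we keep the union bound over the levels, and the idea of applying the
reflection principle in each grid cell. But we view the path from its minimum
\emph{on a grid}. This replaces Vervaat's theorem \cite{Vervaat} by its
elementary discrete ancestor, the cyclic shift argument of Sparre Andersen
\cite{Andersen} and Spitzer \cite{Spitzer}, which we reproduce in a few lines.
The integrals $Z_m$ that it evaluates are familiar as partition functions of
wetting models \cite{DGZ}. The step that we have not seen elsewhere is the
factorization bound in Lemma \ref{lem:cell}.

For Brownian motion, the limit law of the error made by a grid minimum was found
by Asmussen, Glynn and Pitman \cite{AGP}, and jointly with the error in its
location by Dieker and Lagos \cite{DiekerLagos}. Other adaptive algorithms, aimed
at the extreme value rather than its location, are analyzed in \cite{CHH,GVM}.
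We do not use these results.

All we need are three textbook facts; see \cite{KS} for the first two. Let $W$ be
a Brownian bridge from $0$ to $0$ of integer duration $m\geq 2$, extended
periodically. For $x\in\R^{m-1}$, put
$$
H_m(x)\, =\, \frac12\sum_{i=1}^{m}(x_i-x_{i-1})^2\, ,\qquad\text{where } x_0=x_m=0\, .
$$
\begin{itemize}
\item {\bf Fact 1:} The vector $(W(1),\dots,W(m-1))$ has density
$m^{1/2}(2\pi)^{-(m-1)/2}e^{-H_m(x)}$. Given that it equals $x$, the path on
$[k-1,k]$ is a Brownian bridge from $x_{k-1}$ to $x_k$.
\item {\bf Fact 2:} By the reflection principle, a Brownian bridge of duration
$1$ from $a>0$ to $b>0$ hits $0$ with probability $e^{-2ab}$.
\item {\bf Fact 3:} For each integer $j$, the path $W(j+\cdot)-W(j)$ has the same
law as $W$. (Write $W(t)=\beta(t)-t\beta(m)/m$ on $[0,m]$ for a Brownian motion
$\beta$, and cyclically permute the $m$ independent unit pieces of $\beta$.)
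\end{itemize}

\section{A second search}

We compare the algorithm with a search that discards nothing. Let $V_n$ be the
arg-min of $B$ on the whole of $\Gamma_n$, and define the event
$$
G_n\, =\, \big\{\text{every $t\in\T$ with $B(t)\leq B(V_n)$ satisfies }
\dist(t,V_n)\leq 2^{-n-4}\big\}\, .
$$
These events do not depend on any choice made by the algorithm.

\begin{lemma}\label{lem:det}
On $G_0\cap\dots\cap G_N$ the search does not abort, and for all $n\leq N$ we
have $U_n=V_n$ and $\dist(u,U_n)\leq 2^{-n-4}$.
\end{lemma}

\begin{proof}
By definition $U_0=V_0$. Suppose that step $n$ is reached with $U_{n-1}=V_{n-1}$.
The grids are nested, so $B(V_n)\leq B(V_{n-1})$, and $G_{n-1}$ gives
$\dist(V_n,U_{n-1})\leq 2^{-n-3}$. Hence $V_n$ lies in the window, $U_n=V_n$, and
step $n$ does not abort. Finally $B(u)\leq B(V_n)$, so $G_n$ gives the bound on
$\dist(u,U_n)$.
\end{proof}

\section{Proofs}

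It remains to bound $\PP(G_n^c)$, which concerns a single grid. We rescale that
grid to have unit spacing. So fix an integer $M\geq 2$ and let
$W(t)=M^{1/2}B(t/M)$, a periodic Brownian bridge of duration $M$. Let $v$ be the
arg-min of $W$ on $\{0,\dots,M-1\}$, and put
$$
X(t)\, =\, W(v+t)-W(v)\, ,\qquad 0\leq t\leq M\, .
$$

\begin{lemma}\label{lem:cell}
For every integer $k$ with $2\leq k\leq M-1$,
$$
\PP\Big(\min_{[k-1,k]}X\leq 0\Big)\, \leq\, \left(\frac{M}{k(M+1-k)}\right)^{3/2} .
$$
\end{lemma}

\begin{proof}
Let $A$ be the set of paths that are positive at the times $1,\dots,M-1$. Almost
surely, $v=j$ if and only if $W(j+\cdot)-W(j)\in A$. Summing over the $M$ values
of $j$ and using Fact 3, we get
\begin{equation}\label{eq:cycle}
\PP(X\in E)\, =\, M\, \PP(W\in E\cap A)
\end{equation}
for every measurable set of paths $E$. In particular $\PP(W\in A)=1/M$. Since
$M\geq 2$ was arbitrary, Fact 1 turns this into the identity
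\begin{equation}\label{eq:Z}
Z_m\, :=\, \int_{(0,\infty)^{m-1}}e^{-H_m(x)}\, dx\, =\, (2\pi)^{(m-1)/2}\, m^{-3/2}
\qquad\text{for all } m\geq 2\, .
\end{equation}
By (\ref{eq:cycle}), $X$ has the law of $W$ conditioned on $A$. So Facts 1 and 2
give
\begin{equation}\label{eq:int}
\PP\Big(\min_{[k-1,k]}X\leq 0\Big)\, =\,
\frac{1}{Z_M}\int_{(0,\infty)^{M-1}}e^{-H_M(x)-2x_{k-1}x_k}\, dx\, .
\end{equation}
The only term of $H_M$ that couples $(x_1,\dots,x_{k-1})$ to
$(x_k,\dots,x_{M-1})$ is the $k$th. Since $x_{k-1}$ and $x_k$ are positive,
$$
\tfrac12(x_k-x_{k-1})^2+2x_{k-1}x_k\, =\, \tfrac12(x_{k-1}+x_k)^2
\, \geq\, \tfrac12x_{k-1}^2+\tfrac12x_k^2\, .
$$
Adding the other terms of $H_M$ to both sides, we obtain
$$
H_M(x)+2x_{k-1}x_k\, \geq\, H_k(x_1,\dots,x_{k-1})+H_{M+1-k}(x_k,\dots,x_{M-1})\, .
$$
Therefore (\ref{eq:int}) is at most $Z_kZ_{M+1-k}/Z_M$. When we substitute
(\ref{eq:Z}), the powers of $2\pi$ cancel and leave the stated bound.
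\end{proof}

\begin{corollary}\label{cor:far}
For every integer $L$ with $1\leq L<M/2$,
$$
\PP\Big(\min_{[L,M-L]}X\leq 0\Big)\, \leq\, 2^{7/2}L^{-1/2}\, .
$$
\end{corollary}

\begin{proof}
The cells $[k-1,k]$ with $L+1\leq k\leq M-L$ cover $[L,M-L]$. For such a $k$, let
$j=\min\{k,M+1-k\}$, so that $j>L$. The larger of $k$ and $M+1-k$ exceeds $M/2$,
so the bound in Lemma \ref{lem:cell} is at most $(2/j)^{3/2}$. Each $j$ arises
from at most two values of $k$. Hence the probability is at most
$$
2\sum_{j>L}(2/j)^{3/2}\, \leq\, 2^{5/2}\int_L^\infty s^{-3/2}\, ds
\, =\, 2^{7/2}L^{-1/2}\, .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $d=3$ the bound is trivial, so let $d\geq 4$. Given $n$, take $M=2^{d+n}$ and
$L=2^{d-4}$. Then $V_n=v/M$ and $L/M=2^{-n-4}$. If $G_n$ fails, then $X\leq 0$
somewhere in $[L,M-L]$. By Corollary \ref{cor:far},
$$
\PP(G_n^c)\, \leq\, 2^{11/2}\, 2^{-d/2}\, \leq\, 46\cdot 2^{-d/2}\, .
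$$
Sum over $n=0,\dots,N$ and apply Lemma \ref{lem:det}.
\end{proof}

\section{Summary and outlook}

Forcing the path to dip below its grid minimum inside a given cell costs at least
as much as cutting it there into two positive random walk bridges, whose weights
are known exactly. The dip therefore has probability $O(j^{-3/2})$ at a distance
of $j$ cells, uniformly in the size of the grid. At every level the algorithm
tolerates a distance of $2^{d-4}$ cells, so each level fails with probability
$O(2^{-d/2})$.

We have proved only an upper bound. It would be interesting to decide whether the
probability of aborting is asymptotic to a constant multiple of $N2^{-d/2}$ when
$N,d\to\infty$ and $N2^{-d/2}\to 0$.

\begin{thebibliography}{99}

\bibitem{AGP}
S.~Asmussen, P.~Glynn and J.~Pitman.
Discretization error in simulation of one-dimensional reflecting Brownian motion.
{\em Ann. Appl. Probab.} {\bf 5}, no.~4, 875--896 (1995).

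\bibitem{CHH}
J.~M.~Calvin, M.~Hefter and A.~Herzwurm.
Adaptive approximation of the minimum of Brownian motion.
arXiv:1601.01276 (2016).

\bibitem{DGZ}
J.-D.~Deuschel, G.~Giacomin and L.~Zambotti.
Scaling limits of equilibrium wetting models in $(1+1)$-dimension.
{\em Probab. Theory Related Fields} {\bf 132}, 471--500 (2005).

\bibitem{DiekerLagos}
A.~B.~Dieker and G.~Lagos.
On the Euler discretization error of Brownian motion about random times.
arXiv:1708.04356 (2017).

\bibitem{GVM}
J.-B.~Grill, M.~Valko and R.~Munos.
Optimistic optimization of a Brownian.
arXiv:1901.04884 (2019).

\bibitem{KS}
I.~Karatzas and S.~E.~Shreve.
{\em Brownian Motion and Stochastic Calculus}, 2nd ed.
Springer, New York, 1991.

\bibitem{Andersen}
E.~Sparre Andersen.
On the fluctuations of sums of random variables.
{\em Math. Scand.} {\bf 1}, 263--285 (1953).

\bibitem{Spitzer}
F.~Spitzer.
A combinatorial lemma and its application to probability theory.
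{\em Trans. Amer. Math. Soc.} {\bf 82}, 323--339 (1956).

\bibitem{Vervaat}
W.~Vervaat.
A relation between Brownian bridge and Brownian excursion.
{\em Ann. Probab.} {\bf 7}, no.~1, 143--149 (1979).

\bibitem{WuStarr}
E.~Wu and S.~Starr.
Online minimum search for a Brownian bridge.
arXiv:2407.19490 (2024).

\end{thebibliography}

\end{document}
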